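# Rotations and Orderings: Feedback arc set has no $(\log N)^{1/10-\epsilon}$-approximation unless NP has quasi-polynomial time algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum feedback arc set problem asks for an ordering of the $N$ vertices of a directed graph with as few backward arcs as possible. Linear programming approximates it to within $O(\log N\log\log N)$, and every constant factor was recently shown to be NP-hard. We show that, for every $c<1/10$, no polynomial-time algorithm achieves a factor of $O((\log N)^c)$ unless NP has deterministic quasi-polynomial time algorithms. Under this assumption, the best achievable ratio therefore lies between two powers of $\log N$. The same holds for directed feedback vertex set. We then show, with no complexity assumption, that the number of backward arcs can be underestimated by a factor of $(\log N)^c$, both by Newman's semidefinite relaxation for linear ordering and by the sum-of-squares relaxation of degree $2^{(\log N)^{1/6}}$.

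## 1 Introduction

An ordering of the vertices of a directed graph divides its arcs into forward and backward arcs. Maximizing the number of forward arcs is the linear ordering problem, and minimizing the number of backward arcs is the minimum feedback arc set problem. Both are NP-hard [Kar72]. Standard polyhedral relaxations of the first have integrality gap 2 [NV01]. Newman [New04] proposed a semidefinite relaxation and showed that it does better on the random graphs that defeat those linear programs. The underlying question is how much semidefinite programming, or any efficient method, can gain over linear programming on ordering problems.

For the maximization problem, the best constant is now known. Beating $1/2$ is Unique-Games-hard [GMR08], and a recent preprint proves the Unique Games Conjecture [Ope26a]. The minimization problem is much less well understood. Rounding a linear program gives a ratio of $O(\log N\log\log N)$ [Sey95, ENSS98]. Every constant factor was shown to be Unique-Games-hard [GMR08, Sve13, GL16], and then NP-hard [Ope26b]. To our knowledge, no hardness factor that grows like a power of $\log N$ was known.

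In this paper, we first show that, for every $c<1/10$, a polynomial-time $O((\log N)^c)$-approximation for feedback arc set would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^6 n)})$. The result holds for unweighted graphs, for estimating the optimal value, and for directed feedback vertex set. It follows from a deterministic reduction that has gap $\Omega(L/\log L)$ and size $n^{\mathrm{poly}(L)}$, for any sufficiently large $L$.

Second, we obtain unconditional integrality gaps of $(\log N)^c$ for the number of backward arcs, again for every $c<1/10$. They hold for the relaxation of [New04] and for sum-of-squares of degree $2^{(\log N)^{1/6}}$.

The main idea is to let arcs follow a small rotation of a Gaussian space, up to a small error. A satisfying assignment gives most points a phase, and this phase increases along arcs. In the other direction, a good ordering yields a Lipschitz function of large variance. We show that no such function exists if the instance is far from satisfiable.

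Part of this framework comes from the recent reduction to vertex cover [Ope26c]. As we recall that argument, it places a Label Cover edge on each pair of positions, measures distance using consistent labelings, and bounds the variance of Lipschitz functions. We claim no novelty for these ideas, and we use no result of that paper. To reach a power of $\log N$, we replace the long code by a Gaussian space of dimension polynomial in $L$, and we prove a variance bound in which every loss is polynomial. Shortening the long code to improve a gap is also the theme of [BGH+15], where a different code is used.

## 2 Relating Rotations and Orderings

Let $\mathrm{fas}(H)$ and $\mathrm{fvs}(H)$ be the least numbers of arcs and of vertices, respectively, whose removal makes a directed graph $H$ acyclic. The *split graph* $H'$ has an arc $(x^-,x^+)$ for each vertex $x$ of $H$, and an arc $(x^+,y^-)$ for each arc $(x,y)$ of $H$. Every cycle through $(x^+,y^-)$ also uses $(x^-,x^+)$, so
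$$\mathrm{fas}(H')=\mathrm{fvs}(H). \tag{1}$$
We may therefore work with vertex deletion.

### 2.1 A Space for Label Cover

Let $\Phi$ be a list of $n$ constraints, each on three Boolean variables and each satisfiable on its own. Fix a constant $\epsilon_0>0$. We call $\Phi$ *far* if every assignment violates at least an $\epsilon_0$ fraction of the constraints. Implied constants may depend on $\epsilon_0$.

Let $L$ be a sufficiently large integer, and set
$$m=L^4,\qquad q=\lceil 8\ln L\rceil,\qquad r=31/L.$$
Choose a multiple $K$ of 10 such that the angle $\eta=2\pi/K$ lies in $[64r,128r]$. Let $\omega=\exp(i\eta)$.

We use the $t$-fold repetition of the constraint-variable game. An *edge* consists of $t$ constraints and a chosen variable from each. Its left endpoint is the tuple of constraints, and its right endpoint is the tuple of variables. The edge set $E$ has size $(3n)^t$.

Labels belong to $\{0,1\}^{3t}$. A left label gives three bits for each constraint. A right label gives one bit for each variable, and its other bits are ignored. Two labels *satisfy* an edge if every triple satisfies its constraint and agrees with the right label on the chosen variable. By the parallel repetition theorem [Raz98], we can take $t=O(\log L)$ so that
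$$\text{if $\Phi$ is far, every labeling of the endpoints satisfies at most $L^{-16}|E|$ edges.} \tag{2}$$

Let $\ell=3t(m-1)$, and let $D$ be the least perfect square that is at least $100\ell L^2$. We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix, or a tuple of matrices. For $z\in\mathbb C^q$, we write $|z|_\infty$ for the largest modulus of a coordinate.

**Lemma 1.** *In deterministic time $L^{O(D)}$, one can construct unit vectors $w_a\in\{\pm D^{-1/2}\}^D$, for $a\in\{0,1\}^\ell$, such that for every matrix $U\in\mathbb C^{q\times D}$ the set*
$$\mathrm{List}(U)=\{a:\ |Uw_a|_\infty>\|U\|/L\}$$
*has at most $L^3$ elements.*

*Proof.* Let $P$ be the set of points of the lattice $(L\sqrt D)^{-1}\mathbb Z^D$ that have norm at most 2. Every unit vector is within $1/(2L)$ of $P$, and comparing volumes gives $|P|\le(13L)^D$. Say that $w$ *hits* $p\in P$ if $|\langle p,w\rangle|>1/(2L)$. By Hoeffding's inequality, a uniformly random $w\in\{\pm D^{-1/2}\}^D$ hits a given $p$ with probability at most $2\exp(-D/(32L^2))\le4^{-\ell}$.

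Let $h(p)$ count the vectors chosen so far that hit $p$. Choose the vectors one at a time, each time minimizing $\sum_{p\in P}(1+2^\ell)^{h(p)}$. A random choice multiplies this sum by at most $1+2^{-\ell}$ in expectation, so its final value is at most $3|P|$. Hence
$$h(p)\le\frac{\log_2(3|P|)}{\ell}=O(L^2\log L)\qquad\text{for all }p\in P.$$
It follows that, for each $u\in\mathbb R^D$, only $O(L^2\log L)$ labels satisfy $|\langle u,w_a\rangle|>\|u\|/L$. Each $a\in\mathrm{List}(U)$ satisfies this inequality for the real or imaginary part $u$ of some row of $U$. Thus $|\mathrm{List}(U)|=O(qL^2\log L)\le L^3$. □

**Configurations.** There are $m$ *positions*. A *configuration* $e$ assigns an edge $e_{jk}=e_{kj}\in E$ to each pair of distinct positions. The smaller position of the pair sees the left endpoint, and the larger one sees the right endpoint.

Each position thus sees $m-1$ endpoints, and a string $a_j\in\{0,1\}^\ell$ labels all the endpoints seen by position $j$. A tuple $a=(a_1,\dots,a_m)$ is *consistent with* $e$ if it satisfies every edge $e_{jk}$. Such tuples exist, because different pairs use different parts of the strings.

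Write $e\sim_k e'$ if the following two conditions hold:

- The configurations agree on every pair that does not contain $k$.
- For each $j\ne k$, position $j$ sees the same endpoint of $e_{jk}$ as of $e'_{jk}$.

This is an equivalence relation. Within a class, only the view of position $k$ changes.

**The space.** Let $X$ consist of the pairs $(e,G)$, where $e$ is a configuration and $G=(G_1,\dots,G_m)\in(\mathbb C^{q\times D})^m$. We also regard $G$ as a point of $\mathbb R^M$, where $M=2qmD$. Under the measure $\mu$, the configuration is uniform and $G$ is an independent standard Gaussian vector in $\mathbb R^M$.

Each configuration defines a seminorm
$$\|U\|_e=\max_{a\text{ consistent with }e}\ \frac1{\sqrt m}\sum_{j=1}^m|U_jw_{a_j}|_\infty. \tag{3}$$
By Cauchy–Schwarz, $\|U\|_e\le\|U\|$. A *walk* in $X$ is a finite sequence of moves of two kinds:

- A *shift* goes from $(e,G)$ to $(e,G+U)$ and has length $\|U\|_e$.
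- A *switch* goes from $(e,G)$ to $(e',G)$, where $e\sim_k e'$ for some $k$, and has length $2/\sqrt m$.

Let $d(x,y)\in[0,\infty]$ be the infimum of the lengths of walks from $x$ to $y$. This is a pseudometric. We call $F:X\to\mathbb R$ *Lipschitz* if $|F(x)-F(y)|\le d(x,y)$ for all $x,y$.

Finally, define the *rotation* $R(e,G)=(e,\omega G)$. It preserves both $\mu$ and $d$. Its orbits have exactly $K$ points, except when $G=0$.

### 2.2 Phases and Ranks

An assignment $\alpha$ to the variables of $\Phi$ labels every endpoint, with ignored bits set to zero. Let $\alpha_j(e)\in\{0,1\}^\ell$ be the resulting string at position $j$. Let $\Pi:\mathbb C^q\to\mathbb C^q$ project each coordinate onto the closed unit disc, and define
$$Z_\alpha(e,G)=\frac1{\sqrt m}\sum_{j=1}^m\Pi\big(G_jw_{\alpha_j(e)}\big).$$

**Lemma 2.** *Every assignment $\alpha$ has the following properties.*

1. *$Z_\alpha(Rx)=\omega Z_\alpha(x)$, and $|Z_\alpha(e,G)-Z_\alpha(e,G')|_\infty\le\|G-G'\|$.*
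2. *Suppose that a walk of length $\lambda$ joins $x$ to $y$, and that $\alpha$ satisfies every constraint occurring in the configurations of the walk. Then $|Z_\alpha(x)-Z_\alpha(y)|_\infty\le\lambda$.*
3. *For fixed $e$ and Gaussian $G$, the law of $Z_\alpha(e,G)$ depends on neither $e$ nor $\alpha$. Each coordinate has a rotation-invariant law, and $\Pr[|Z_\alpha|_\infty\le1/2]\le1/L$.*

*Proof.* Projection onto the disc commutes with rotations and does not increase distances. This gives part 1.

For part 2, the tuple $(\alpha_j(e))_j$ is consistent with each configuration $e$ of the walk. So a shift changes $Z_\alpha$ by at most its length. A switch changes only one summand, and hence changes each coordinate of $Z_\alpha$ by at most $2/\sqrt m$.

For part 3, recall that each $w_a$ is a real unit vector. The coordinates of $Z_\alpha$ are therefore independent copies of $\zeta=m^{-1/2}\sum_j\xi_j$, where the $\xi_j$ are independent projections of a standard planar Gaussian onto the disc. We have $\mathbb E|\zeta|^2=2(1-\exp(-1/2))\ge3/4$, and rotation invariance gives $\mathbb E|\zeta|^4\le2$. By the Paley–Zygmund inequality,
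$$\Pr[|\zeta|>1/2]\ \ge\ \frac49\cdot\frac{(3/4)^2}{2}=\frac18.$$
Finally, $(7/8)^q\le1/L$. □

The next lemma goes from orderings back to functions. Its proof compares the ranks that nearby points have within their own orbits.

**Lemma 3.** *Let $S\subseteq X$ be a Borel set with $\mu(S)\ge0.95$. Let $\prec$ be a Borel strict total order on $S$ such that $x\prec y$ whenever $x,y\in S$ and $d(Rx,y)\le r$. Then some Lipschitz function $F$ satisfies*
$$\mathbb E_e\,\mathrm{Var}_G\,F(e,G)\ \ge\ 0.06\,r^2\ >\ 57/L^2.$$

*Proof.* Call an orbit *good* if it has $K$ points and at most $K/10$ of them lie outside $S$. By Markov's inequality, the union of the good orbits has measure at least $1/2$.

The *rank* of $x\in S$ is the number of points of $S$ in its orbit that precede it. Among the points of $S$ in good orbits, let $S_{\rm lo}$ contain those of rank less than $0.4K$, and let $S_{\rm hi}$ contain those of rank at least $0.6K$. Each good orbit has $0.4K$ points in $S_{\rm lo}$ and at least $0.3K$ points in $S_{\rm hi}$.

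We claim that $d(Rx,y)>r$ for all $x\in S_{\rm hi}$ and $y\in S_{\rm lo}$. Suppose not. Then $x\prec y$, and for every integer $i$,
$$d\big(R(R^{i-2}y),\,R^ix\big)=d(y,Rx)\le r.$$
So if $R^ix\in S$ precedes $x$ and $R^{i-2}y\in S$, then
$$R^{i-2}y\prec R^ix\prec x\prec y.$$
At least $0.6K-0.1K$ residues $i$ modulo $K$ meet both conditions. Thus $y$ has rank at least $0.5K$, a contradiction.

Let $F(x)=\min\{r,d(x,S_{\rm lo})\}$. This function is Lipschitz, vanishes on $S_{\rm lo}$, and equals $r$ on $R(S_{\rm hi})$. Its variance on each good orbit is therefore at least $0.4\cdot0.3\,r^2$. Since $R$ preserves the configuration and the measure, $\mathbb E_e\mathrm{Var}_GF$ is at least the expected variance on the orbit of a random point. This is at least $0.06r^2$. □

## 3 Lipschitz Functions on Far Instances

We now show that the function in Lemma 3 cannot exist when $\Phi$ is far. We begin with two standard facts about Gaussian space.

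Let $Y$ and $W$ be independent standard Gaussian vectors in $\mathbb R^M$. Let $f:\mathbb R^M\to\mathbb R$ have a finite Euclidean Lipschitz constant. For $0<\theta<1$, define the smoothed gradient
$$\nabla_\theta f(y)=\mathbb E_W\big[(\nabla f)(\sqrt{1-\theta}\,y+\sqrt\theta\,W)\big].$$

**Lemma 4.** *We have $\mathrm{Var}\,f(Y)=\int_0^1\mathbb E\|\nabla_\theta f(Y)\|^2\,d\theta$. Moreover, if $|f|\le b$ everywhere, then $\|\nabla_\theta f(y)\|^2\le b^2/\theta$ for every $y$.*

*Proof.* Let $f_i$ be the part of degree $i$ in the Hermite expansion of $f$. Then
$$\mathbb E\|\nabla_\theta f(Y)\|^2=\sum_{i\ge1}i(1-\theta)^{i-1}\,\mathbb E f_i(Y)^2,$$
and integrating gives the first statement. Gaussian integration by parts gives
$$\sqrt\theta\,\nabla_\theta f(y)=\mathbb E_W\big[W f(\sqrt{1-\theta}\,y+\sqrt\theta\,W)\big].$$
The coordinates of $W$ are orthonormal random variables, so the second statement follows from Bessel's inequality. □

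**Lemma 5.** *If $\Phi$ is far, then every Lipschitz function $F:X\to\mathbb R$ satisfies*
$$\mathbb E_e\,\mathrm{Var}_G\,F(e,G)\le54/L^2.$$

*Proof.* Write $F_e=F(e,\cdot)$. Fix $\theta\in(0,1)$ and $y\in\mathbb R^M$, and let
$$v(e)=\nabla_\theta F_e(y)=(v_1(e),\dots,v_m(e)),\qquad v_j(e)\in\mathbb C^{q\times D}.$$
We will bound $\mathbb E_e\|v(e)\|^2$ uniformly in $y$.

*Shifts.* At each point where $F_e$ is differentiable, $\langle\nabla F_e,U\rangle\le\|U\|_e$ for all $U$. Here the inner product is that of $\mathbb R^M$. Averaging, and then taking $U=v(e)$, gives
$$\|v(e)\|^2\le\|v(e)\|_e. \tag{4}$$
In particular, $\|v(e)\|\le1$.

*Switches.* If $e\sim_k e'$, then $|F_e-F_{e'}|\le2/\sqrt m$ everywhere. Lemma 4 gives $\|v(e)-v(e')\|^2\le4/(m\theta)$. Let $v^k(e)$ be the average of $v$ over the $\sim_k$-class of $e$, and put $\Delta_{jk}=\|v_j(e)-v_j^k(e)\|$. By convexity, for every $e$ and $k$,
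$$\sum_{j=1}^m\Delta_{jk}^2\le\frac4{m\theta}. \tag{5}$$

*Decoding.* Call a pair $\{j,k\}$ *matched* in $e$ if some $a_j\in\mathrm{List}(v_j^k(e))$ and some $a_k\in\mathrm{List}(v_k^j(e))$ together satisfy the edge $e_{jk}$.

Fix all the edges of $e$ except $e_{jk}$. Then the $\sim_k$-class of $e$ depends only on the endpoint of $e_{jk}$ seen by $j$. The same is therefore true of $v_j^k(e)$. Likewise, $v_k^j(e)$ depends only on the endpoint seen by $k$. In this way, each left or right endpoint of the game receives a list of at most $L^3$ strings.

Label each endpoint by choosing a random string from its list and reading the part that belongs to the pair $\{j,k\}$. If the list is empty, use any label. An edge that makes the pair matched is then satisfied with probability at least $L^{-6}$. By (2), the pair is matched with probability at most $L^{-10}$ over $e_{jk}$. There are fewer than $L^8$ pairs, so
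$$\Pr_e[\text{some pair is matched}]\le L^{-2}. \tag{6}$$

*Configurations with no matched pair.* Fix such an $e$, and omit it from the notation for $v$. Let $a$ be consistent with $e$, and define
$$\rho_j=\max\{0,\ |v_jw_{a_j}|_\infty-\|v_j\|/L\}.$$
If $a_j\notin\mathrm{List}(v_j^k)$, then
$$|v_jw_{a_j}|_\infty\le\|v_j^k\|/L+\Delta_{jk}\le\|v_j\|/L+2\Delta_{jk},$$
so $\rho_j\le2\Delta_{jk}$. The tuple $a$ satisfies $e_{jk}$, and the pair $\{j,k\}$ is not matched. Hence $a_j\notin\mathrm{List}(v_j^k)$ or $a_k\notin\mathrm{List}(v_k^j)$. In either case,
$$\min\{\rho_j,\rho_k\}^2\le4(\Delta_{jk}^2+\Delta_{kj}^2). \tag{7}$$

Sort these numbers as $\rho_{(1)}\ge\dots\ge\rho_{(m)}$. For $i\ge2$, sum (7) over all pairs among the positions with the $i$ largest values. Applying (5) to each of these $i$ positions gives
$$\binom i2\rho_{(i)}^2\le\frac{16\,i}{m\theta},\qquad\text{so}\qquad\rho_{(i)}\le\sqrt{\frac{32}{(i-1)m\theta}}.$$
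Also $\rho_{(1)}\le\|v\|\le1$. Therefore
$$\sum_j\rho_j\le1+2\sqrt{32/\theta}\le13/\sqrt\theta.$$
This holds for every consistent $a$. Using (3), (4) and $\sqrt m=L^2$, we obtain
$$\|v\|^2\le\|v\|_e\le\frac{\|v\|}L+\frac{13}{L^2\sqrt\theta}.$$
Since $\|v\|/L\le(\|v\|^2+L^{-2})/2$, it follows that $\|v\|^2\le(1+26/\sqrt\theta)/L^2$.

For the remaining configurations we use $\|v\|\le1$ and (6). Altogether,
$$\mathbb E_e\|v(e)\|^2\le\frac{2+26/\sqrt\theta}{L^2}.$$
Now average over Gaussian $y$ and integrate over $\theta$. By Lemma 4, $\mathbb E_e\mathrm{Var}\,F_e\le54/L^2$. □

## 4 A Contradictory Ordering

Lemmas 3 and 5 together rule out a good ordering of $X$ when $\Phi$ is far. In this section, we pass to a finite graph and prove our main results.

**Theorem 1.** *For each $\epsilon_0>0$, there are a constant $C_0$ and a deterministic algorithm with the following property. Given $\Phi$ with $n$ constraints and an integer $L\ge C_0$, the algorithm runs in time*
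$$\exp\big(O(L^{10}\log^3L+L^8\log L\log n)\big)$$
*and outputs an unweighted directed graph $H$ such that:*

1. *If $\Phi$ is satisfiable, then $\mathrm{fvs}(H)\le\frac{C_0\log L}{L}|V(H)|$.*
2. *If every assignment violates at least an $\epsilon_0$ fraction of $\Phi$, then $\mathrm{fvs}(H)>\frac1{25}|V(H)|$.*

We discretize $X$ by cells of equal measure, as Feige and Schechtman do for the sphere [FS02].

**Vertices.** Let $\gamma=r/(2\sqrt M)$. Partition the real line into $B$ intervals of equal Gaussian measure. The bounded intervals lie in $[-\sqrt{2\ln B},\sqrt{2\ln B}]$, so at most $2+4\sqrt{2\ln B}/\gamma$ intervals are longer than $\gamma/2$. By approximating the endpoints numerically, select a family of intervals that includes all those of length at most $\gamma/2$ and none of length more than $\gamma$.

A *box* is a product of $M$ selected intervals. For a suitable $B=L^{O(1)}$, the boxes cover at least $0.99$ of the Gaussian measure. Each box has diameter at most $r/2$.

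The vertices of $H$ are the *cells* $C=\{e\}\times(\text{box})$. They are disjoint and have equal measure. Give each cell a representative $x_C=(e,G_C)$, where $G_C$ is rational and is within Euclidean distance $r$ of every point of the box.

We have $\ell=O(L^4\log L)$, $D=O(L^6\log L)$ and $M=O(L^{10}\log^2L)$. The number of cells is at most $|E|^{m^2}B^M$, which is within the bound in Theorem 1.

**Arcs.** We choose the arcs, allowing loops, so that
$$d(Rx_C,x_{C'})\le3r\ \Longrightarrow\ (C,C')\text{ is an arc}\ \Longrightarrow\ d(Rx_C,x_{C'})<5r. \tag{8}$$
To do so, define $d'$ in the same way as $d$, but replace the modulus of each complex number in (3) by the larger of the absolute values of its real and imaginary parts. Then $d'\le d\le\sqrt2\,d'$. Take a rational point $\tilde x$ with the same configuration as $Rx_C$ and within Euclidean distance $r/10$ of it. Include the arc exactly when $d'(\tilde x,x_{C'})\le3.1r$. This rule satisfies (8).

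The test can be carried out in the stated time. A walk of length at most $5r$ has at most $78L$ switches. We can therefore enumerate its sequence of configurations $e^0,\dots,e^s$, for which there are $(m|E|^m)^{O(L)}$ choices. For a fixed sequence, consecutive shifts can be merged. It remains to minimize the total length of $s+1$ shifts with a prescribed sum. For $d'$, this is a rational linear program of size $2^{O(m\ell)}$.

The next lemma applies to all assignments, satisfying or not. This generality will be needed for the integrality gaps.

**Lemma 6.** *There is a rule that, given an assignment $\alpha$ and a cell $C$, either discards $C$ or gives it a phase $\varphi_\alpha(C)\in[0,2\pi)$. The outcome depends on $\alpha$ only through the variables occurring in the configuration of $C$. Moreover:*

1. *For every $\alpha$ and $e$, an $O(\log L/L)$ fraction of the cells with configuration $e$ is discarded.*
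2. *Each arc $(C,C')$ has a set of at most $79Ltm^2$ constraints with the following property. If $\alpha$ satisfies these constraints and discards neither cell, then $\varphi_\alpha(C)<\varphi_\alpha(C')$.*

*Proof.* We will fix a threshold $\tau\in[1/8,1/4]$ below. Let $z=Z_\alpha(x_C)$. Discard $C$ if any of the following holds:

- (a) $|z|_\infty\le\tau$.
- (b) Some coordinate of $z$ has modulus within $5r$ of $\tau$.
- (c) The first coordinate of modulus greater than $\tau$ has argument in $[2\pi-2\eta,2\pi)$.

Otherwise, let $\varphi_\alpha(C)$ be the argument of that first coordinate.

Suppose that $C$ is discarded. By part 1 of Lemma 2, every $x\in C$ has $|Z_\alpha(x)-z|_\infty\le r$. So $Z_\alpha(x)$ satisfies one of three conditions:

- (a′) $|Z_\alpha(x)|_\infty\le1/2$.
- (b′) Some coordinate has modulus within $6r$ of $\tau$.
- (c′) Some nonzero coordinate has argument in $[-3\eta,\eta]$ modulo $2\pi$.

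Fix $e$ and apply part 3 of Lemma 2. Condition (a′) has probability at most $1/L$, and condition (c′) has probability at most $4q\eta/(2\pi)$. For uniformly random $\tau$, condition (b′) has probability at most $96qr$. Fix a value of $\tau$ for which this last bound holds. The same value works for every $e$ and $\alpha$, because the law of $Z_\alpha$ is the same. The cells have equal measure and cover at least $0.99$ of the space, so part 1 follows.

For part 2, use (8) to fix a walk of length at most $5r$ from $Rx_C$ to $x_{C'}$. It visits at most $79L$ configurations, which together contain at most $79Ltm^2$ constraints. Suppose that $\alpha$ satisfies these constraints and discards neither cell. With $z'=Z_\alpha(x_{C'})$, Lemma 2 gives
$$|z'-\omega z|_\infty\le5r.$$
Since (b) fails for $z$, the same coordinates of $z$ and $z'$ have modulus greater than $\tau$. So both phases are read from the same coordinate. That coordinate of $z$ has modulus greater than $1/8$. Hence $\varphi_\alpha(C')$ differs from $\varphi_\alpha(C)+\eta$, modulo $2\pi$, by at most
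$$\arcsin(40r)\le20\pi r<\eta.$$
The phase thus advances by an angle in $(0,2\eta)$. Since (c) fails for $z$, it does not reach $2\pi$. □

**Proof of Theorem 1:** We have already bounded the running time. If $\alpha$ satisfies $\Phi$, delete the cells that it discards. By Lemma 6, these form an $O(\log L/L)$ fraction of the vertices, and the phase increases strictly along every remaining arc. This proves part 1.

Now let $\Phi$ be far, and suppose that deleting at most $|V(H)|/25$ cells leaves an acyclic graph. The union $S$ of the remaining cells has measure at least $0.99\cdot0.96>0.95$. Order these cells topologically, and order the points within each cell lexicographically.

Let $x\in C$ and $y\in C'$ be points of $S$ with $d(Rx,y)\le r$. Then $d(Rx_C,x_{C'})\le3r$, so $(C,C')$ is an arc. Hence $C\ne C'$ and $x\prec y$. Lemma 3 now gives a Lipschitz function whose expected variance exceeds $57/L^2$. This contradicts Lemma 5. □

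**Theorem 2.** *Let $0<c<1/10$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^6n)})$, no polynomial-time algorithm estimates $\mathrm{fas}$ or $\mathrm{fvs}$ on unweighted $N$-vertex directed graphs to within a factor of $O((\log N)^c)$. Unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm does so either.*

*Proof.* By the PCP theorem [AS98, ALM+98], there is an $\epsilon_0>0$ for which it is NP-hard to distinguish satisfiable 3SAT formulas from far ones. Apply Theorem 1 with $L=\lceil\sqrt{\log n}\,\rceil$. For feedback arc set, pass to the split graph and use (1).

The running time and the number $N$ of vertices are at most
$$\exp(O(L^{10}\log^3L))=\exp\big((\log n)^{5+o(1)}\big).$$
The two cases are separated by a factor of $\Omega(L/\log L)$, whereas $(\log N)^c\le L^{10c+o(1)}=o(L/\log L)$. An algorithm with the stated ratio therefore distinguishes them. □

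We next define the two relaxations for which we prove integrality gaps.

For the *sum-of-squares relaxation of degree $k$*, let the variable $y_{ij}$ indicate that $i$ precedes $j$. A solution is a linear functional on polynomials of degree at most $k$. It must map 1 to 1, be nonnegative on squares, and vanish on polynomials that are zero on all linear orders. The *backward value* is the least value that a solution gives to $\sum_{(i,j)\in A}y_{ji}$, where $A$ is the arc set.

The relaxation of [New04], for even $N$, has unit vectors $u_0$ and $u_i^h$ for $0\le h\le N$. Its constraints are $u_i^0=-u_0$, $u_i^N=u_0$, $\sum_iu_i^{N/2}=0$, and
$$p_{ij}^{hl}:=\tfrac14(u_i^h-u_i^{h-1})\cdot(u_j^l-u_j^{l-1})\ge0.$$
It maximizes $\sum_{(i,j)\in A}\sum_{h<l}p_{ij}^{hl}$, normalized here so that a forward arc counts as 1. Its *backward value* is $|A|$ minus this maximum.

**Theorem 3.** *Let $0<c<1/10$. For infinitely many $N$, there is an $N$-vertex directed graph $\Gamma$ with $\mathrm{fas}(\Gamma)>0$ on which both the relaxation of [New04] and the sum-of-squares relaxation of degree $2^{(\log N)^{1/6}}$ have backward value at most $\mathrm{fas}(\Gamma)/(\log N)^c$.*

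*Proof.* We carry a known gap through the reduction, in the manner of [Tul09]. By [Gri01, Sch08], there are constants $\epsilon_0,\delta>0$ and arbitrarily large far systems $\Phi$ of $n$ three-variable parity constraints with the following property. There is a linear functional $\tilde{\mathbb E}$, defined on the functions of $\alpha$ of degree at most $\delta n$, that maps 1 to 1, is nonnegative on squares, and vanishes on the violation indicator of each constraint. In particular, $\tilde{\mathbb E}$ respects every pointwise inequality that involves at most $\delta n/2$ variables, since a nonnegative function of those variables is a square.

Take $L=\lceil\sqrt{\log n}\,\rceil$, construct $H$, and let its split graph have $N_0$ vertices. A configuration contains at most $\kappa=3tm^2$ variables. Obtain $\Gamma$ from the split graph by adding isolated vertices until there are $N=2^{\kappa+1}N_0$ vertices. Then $\log N\le L^{10+o(1)}$ and $\mathrm{fas}(\Gamma)>|V(H)|/25$.

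For each assignment $\alpha$, give keys to the split vertices as follows:

- If $C$ is kept, then $C^-$ and $C^+$ receive $(\varphi_\alpha(C),0)$ and $(\varphi_\alpha(C),1)$. These keys are compared lexicographically.
- If $C$ is discarded, then $C^-$ receives $+\infty$ and $C^+$ receives $-\infty$.

Each key depends on at most $\kappa$ variables. Over all assignments, at most $2^\kappa N_0=N/2$ different keys therefore occur. Let $\mathrm{pos}_\alpha(i)\in\{1,\dots,N/2\}$ be the place of the key of $i$ in the sorted list of all these keys. Give position $N$ to $N/2$ of the isolated vertices, and position 1 to the rest.

For an arc $(i,j)$, let $b_{ij}(\alpha)$ indicate that $\mathrm{pos}_\alpha(i)\ge\mathrm{pos}_\alpha(j)$. There are two kinds of arcs.

- For an arc $(C^+,C'^-)$, part 2 of Lemma 6 bounds $b_{ij}$ by a sum of $L^{O(1)}$ violation indicators. Hence $\tilde{\mathbb E}\,b_{ij}=0$.
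- For an arc $(C^-,C^+)$, the function $b_{ij}$ indicates that $C$ is discarded. For each configuration, part 1 of Lemma 6 bounds the sum of these indicators by an inequality in at most $\kappa$ variables.

Summing over all arcs gives
$$\tilde{\mathbb E}\sum_{(i,j)\in A}b_{ij}\le O(\log L/L)\,|V(H)|\le\frac{\mathrm{fas}(\Gamma)}{(\log N)^c} \tag{9}$$
for large $n$.

For sum-of-squares, order the vertices by $\mathrm{pos}_\alpha$ and break ties by a fixed order. This is a linear order for every $\alpha$, and each $y_{ij}$ becomes a function of at most $2\kappa$ variables. Substituting these functions and applying $\tilde{\mathbb E}$ gives a solution of degree $\lfloor\delta n/(2\kappa)\rfloor$. This degree exceeds $2^{(\log N)^{1/6}}$, because $\log N\le(\log n)^{5+o(1)}$. Since $y_{ji}\le b_{ij}$, the backward value is bounded by (9).

For the relaxation of [New04], let $s_i^h(\alpha)$ be 1 if $\mathrm{pos}_\alpha(i)\le h$ and $-1$ otherwise. Take $u_i^h$ and $u_0$ to be Gram vectors for the functions $s_i^h$ and 1 under the positive semidefinite form $(f,g)\mapsto\tilde{\mathbb E}[fg]$. These are unit vectors that satisfy the constraints at $h=0$ and $h=N$. Exactly $N/2$ vertices have position at most $N/2$, so the balance constraint holds. Finally, $p_{ij}^{hl}$ is the value of $\tilde{\mathbb E}$ on the indicator that $i$ and $j$ have positions $h$ and $l$. It is therefore nonnegative, and $\sum_{h<l}p_{ij}^{hl}=1-\tilde{\mathbb E}\,b_{ij}$. So (9) bounds this backward value as well. □

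## 5 Discussion

Suppose that NP has no quasi-polynomial time algorithms. Then Theorem 2 and the algorithm of [Sey95, ENSS98] place the best polynomial-time ratio for feedback arc set between $(\log N)^{1/10-o(1)}$ and $O(\log N\log\log N)$. We have not determined the exponent. The value $1/10$ comes from using $L^4$ positions, strings of about $L^4$ bits at each position, and about $L^2$ Gaussian coordinates for each bit.

For constant $L$, the reduction runs in polynomial time and recovers the constant-factor NP-hardness of [Ope26b]. For growing $L$, it is superpolynomial, because each pair of positions receives an independent edge of the game. Whether a power of $\log N$ is NP-hard remains open.

Newman [New04] showed that her relaxation detects a constant fraction of backward arcs on random graphs of growing degree. Theorem 3 shows that, in the worst case, it can miss all but a $(\log N)^{-c}$ fraction of the backward arcs that every ordering must have. The same is true of a sum-of-squares relaxation of superpolynomial size. Our results concern the minimization objective only. We prove no constant lower bound on the fraction of all arcs that must be deleted, so they give no new bound on the ratio for maximizing forward arcs.
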